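\documentclass[11pt,onecolumn,notitlepage,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ts}{t_{\square}}

\begin{document}

\title{Sample Complexity of One-Shot Collective Measurements:\\
Sharp Fisher Information Bounds and the Exact Constant for Pauli Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work, we determine how many copies can be saved by measuring all copies of an unknown state at once instead of repeating a fixed protocol. The task is to estimate given expectation values within a small error $\epsilon$ with failure probability $\delta$. First, for every list of observables, every norm and every $\delta$, we show that the sample complexity lies between one and two times a Gaussian quantile determined by the inverse quantum Fisher information matrix. Both constants are optimal, and no assumption is made on the measurement or the estimator. We then solve Pauli expectation value learning in the high-confidence regime. For any number of qubits and any list of Pauli operators containing an anticommuting pair, the $\ell_\infty$ sample complexity is asymptotically $\log(1/\delta)/(\ts\epsilon^{2})$, where $\ts$ is the maximum of the torsion function of the square and $1/\ts=3.3934\ldots$. In contrast, the best constant is $4$ for protocols that jointly measure a vanishing fraction of the copies, even adaptively. Hence the classical Fisher information of repeated protocols does not determine the optimal sample complexity. Finally, we construct observables for which the two constants are arbitrarily close to $2$ and equal to $4$, respectively, which is the largest possible separation.
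\end{abstract}

\maketitle

\section{Introduction}

Estimating many expectation values of an unknown state is a basic task in both quantum learning theory and quantum metrology. Learning theory counts the copies needed to reach error $\epsilon$ with probability $1-\delta$, whereas metrology studies the mean squared error. Kwon, Lie and Jiang \cite{KLJ} connected the two. They considered a fixed protocol that is repeated independently and followed by maximum-likelihood estimation. They showed that, as $\epsilon\to0$, its $\ell_\infty$ sample complexity is governed by the inverse Fisher information matrix (FIM), up to a logarithm of the number of parameters. They also mention the one-shot setting, in which all copies enter a single measurement, and set it aside because the protocol would then depend on $(\epsilon,\delta)$.

For the mean squared error, nothing is lost asymptotically by working with large fixed blocks, since the optimum is attained by a Gaussian measurement of the limiting model \cite{YCH,FY}. A success probability, however, depends on the whole shape of the error distribution. Repetition makes this shape Gaussian, while a single collective measurement can produce other shapes. This leads to the following question: \emph{Can a one-shot measurement satisfy the $(\epsilon,\delta)$-criterion with fewer copies than every repeated protocol, and if so, by how much?} A second question comes with it: \emph{Does the quantum Fisher information matrix (QFIM) still limit such a measurement?}

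Existing results do not settle these questions. In the small-error regime, the sample complexity of shadow tomography is known up to logarithms for single-copy measurements \cite{CGZ}, and in the worst case up to constant factors for collective ones \cite{CLL,PSTW}. Sharp constants are known for quadratic losses \cite{FY}, for tests of a single functional \cite{KLY}, and for the error probability of a fixed measurement \cite{STM}. The success probability was studied as a metrological figure of merit in Ref.~\cite{Meyer}. Closest to our problem is the tail bound of Yang, Chiribella and Hayashi \cite{YCH}. It treats locally covariant estimators and ellipsoidal regions that satisfy a compatibility condition with the model, and there the optimal measurement remains Gaussian.

In this work, we answer both questions. We first prove that no measurement succeeds with higher probability than a Gaussian estimator whose covariance is given by the inverse QFIM. Together with a known estimator \cite{PSTW}, this determines the sample complexity within a factor of two in every norm, with no logarithmic gap.

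We then find the exact high-confidence sample complexity of Pauli expectation value learning. In units of $\epsilon^{-2}\log(1/\delta)$, it equals $1/\ts=3.3934\ldots$ for every noncommuting list of Pauli operators on any number of qubits. The best repeated protocol needs $4$, and the QFIM predicts $2$. For a different list of observables, a one-shot measurement comes arbitrarily close to $2$ while repeated protocols still need $4$.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main1} presents the QFIM bounds, and Sec.~\ref{sec:main2} presents the exact constants. All proofs are in the appendices.

\section{Preliminaries of expectation value learning}\label{sec:prelim}

\subsection{One-shot and $k$-copy protocols}

Let $\hat O_1,\dots,\hat O_d$ be Hermitian operators on $\C^D$, and let $\theta_a(\hat\rho):=\Tr[\hat\rho\hat O_a]$. Given a norm $\|\cdot\|$ on $\mathbb{R}^d$, an estimator $\tilde{\bm\theta}$ satisfies the $(\epsilon,\delta)$-criterion if
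\begin{align}
\Pr\big[\|\tilde{\bm\theta}-\bm\theta(\hat\rho)\|\le\epsilon\big]\ge1-\delta
\quad\text{for every state }\hat\rho\text{ on }\C^D. \label{eq:criterion}
\end{align}
We denote by $N_\infty(\epsilon,\delta)$ the least $N$ for which some measurement on $\hat\rho^{\otimes N}$ achieves Eq.~\eqref{eq:criterion}.

A \emph{$k$-copy protocol} measures the copies in consecutive blocks of size at most $k$ and passes only classical information between blocks. The sizes and measurements may depend on earlier outcomes, and the estimator is arbitrary. We denote the corresponding sample complexity by $N_k(\epsilon,\delta)$. This class contains every repeated protocol of Ref.~\cite{KLJ} that uses at most $k$ copies per execution. Clearly $N_1\ge N_2\ge\dots\ge N_\infty$.

As in Ref.~\cite{KLJ}, $A\lesssim B$ means $A\le(1+o(1))B$ as $\epsilon\to0$ with the observables fixed, and $\gtrsim$ is defined likewise. Logarithms are natural, and
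\begin{align}
L:=\log(1/\delta).
\end{align}

\subsection{Quantum Fisher information and Gaussian quantiles}

Define the covariance matrix
\begin{align}
[\mathbf V_{\rho}]_{ab}:=\re\Tr[\hat\rho\hat O_a\hat O_b]-\theta_a\theta_b .
\end{align}
This is the quantum Cram\'er--Rao matrix for $\bm\theta$ when the state is otherwise unknown \cite{TAD}. For the complete list of Pauli operators and a full-rank state, it is the inverse QFIM used in Ref.~\cite{KLJ}. Let $\bm G_\rho$ be a centered Gaussian vector with covariance $\mathbf V_\rho$, and set
\begin{align}
q_\delta(\hat\rho):=\min\{r\ge0:\Pr[\|\bm G_\rho\|\le r]\ge1-\delta\},
\qquad
\mathfrak Q_\delta:=\sup_{\hat\rho}q_\delta(\hat\rho)^2 .
\end{align}
An estimator with Gaussian errors that saturated the quantum Cram\'er--Rao matrix inequality would need $\mathfrak Q_\delta\epsilon^{-2}$ copies.

\subsection{Torsion function of the square}

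Let $S:=\{x+iy:|x|<1,\ |y|<1\}$. Its torsion function $t$ solves $-\Delta t=1$ in $S$ with $t=0$ on $\partial S$. We extend $t$ by zero outside $S$. Its maximum is
\begin{align}
\ts:=t(0)=\frac12-\frac{16}{\pi^3}\sum_{j=1,3,5,\dots}\frac{(-1)^{(j-1)/2}}{j^3\cosh(j\pi/2)}=0.29468\ldots .
\end{align}

\section{Main result 1: Sharp QFIM bounds for arbitrary measurements}\label{sec:main1}

In this section the observables and the norm are arbitrary, and $0<\delta<1$ is fixed.

\subsection{Upper bound}

The upper bound follows from the unbiased estimator of Pelecanos, Spilecki, Tang and Wright \cite{PSTW} and the central limit theorem. We record it for comparison.

\begin{theorem}[Upper bound by repeated protocols]\label{thm:upper}
\begin{align}
\lim_{k\to\infty}\limsup_{\epsilon\to0}\ \epsilon^2N_k(\epsilon,\delta)\le2\mathfrak Q_\delta .
\end{align}
\end{theorem}

\subsection{Lower bound}

\begin{theorem}[Quantum Cram\'er--Rao bound for the $(\epsilon,\delta)$-criterion]\label{thm:lower}
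\begin{align}
\liminf_{\epsilon\to0}\ \epsilon^2N_\infty(\epsilon,\delta)\ge\mathfrak Q_\delta .
\end{align}
\end{theorem}

Theorems~\ref{thm:upper} and \ref{thm:lower} are proved in Appendices~\ref{app:upper} and \ref{app:lower}. Theorem~\ref{thm:lower} does not follow from the Cram\'er--Rao matrix inequality, because a large covariance does not force a large failure probability. Its proof rests on a quantum version of Anderson's inequality, Lemma~\ref{lem:anderson}. That lemma says that no Husimi function gives a convex set more mass than the best-placed Wigner function of a coherent state does.

\begin{remark}\label{rem:sharp}
We have $\mathfrak Q_\delta\epsilon^{-2}\lesssim N_\infty\lesssim2\mathfrak Q_\delta\epsilon^{-2}$, and neither constant can be improved. The left side is attained by commuting observables. The right side is attained by $\hat X$ and $\hat Y$ on one qubit in the $\ell_2$-norm (Appendix~\ref{app:sharp}).
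\end{remark}

This is the counterpart, for success probabilities, of the factor of two between the Holevo and Helstrom bounds on the mean squared error \cite{Carollo,TAD}.

\subsection{Application to Pauli expectation value learning}

Take all $d=4^n-1$ non-identity Pauli operators and the $\ell_\infty$-norm. All variances are at most one, and $\mathbf V_\rho$ is the identity at the maximally mixed state. \v{S}id\'ak's inequality, $\Pr[\max_a|G_a|\le r]\ge\prod_a\Pr[|G_a|\le r]$ for centered Gaussian vectors \cite{Sidak}, therefore gives
\begin{align}
\mathfrak Q_\delta=2\big[\erf^{-1}\big((1-\delta)^{1/d}\big)\big]^2 .
\end{align}
For $\delta\le1/2$, this is asymptotic to $2\log(d/\delta)$ as $d/\delta\to\infty$. Thus the $\log d$ term in the upper bound of Ref.~\cite{KLJ} is necessary for this task, whatever the measurement.

\section{Main result 2: Exact high-confidence sample complexity}\label{sec:main2}

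From now on the norm is $\ell_\infty$. A \emph{Pauli list} is any list of $d$ non-identity $n$-qubit Pauli operators.

\subsection{Upper bound on one-shot Pauli learning}

\begin{theorem}[One-shot upper bound]\label{thm:pauliupper}
For every Pauli list, uniformly in $0<\delta\le1/e$,
\begin{align}
N_\infty(\epsilon,\delta)\lesssim\Big(\sqrt{L/\ts}+2\sqrt{\log[8(d+1)L]}+2\Big)^2\epsilon^{-2}.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:pauliupper}. The origin of the gain is visible on one qubit. Near $|0\rangle$, the expectation values of $\hat X$ and $\hat Y$ behave as the two quadratures of a coherent state, and the acceptable errors form a square. Heterodyne detection has circular noise, so it fails mostly near the midpoints of the sides and makes no use of the corners. A non-Gaussian measurement can multiply the noise density by $|f|^2$ for an entire function $f$. The best choice spreads the failures evenly along the boundary, which is a Dirichlet problem and produces $\ts$.

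The main difficulty is to show that no state of $n$ qubits is harder than this example. Here we use the fact behind Bell sampling \cite{HKP} that the operators $\hat P\otimes\hat P$ commute. It yields a quartic polynomial that reduces all $d$ constraints to a single square.

\subsection{Lower bound on one-shot Pauli learning}

\begin{theorem}[One-shot lower bound]\label{thm:paulilower}
For every Pauli list containing an anticommuting pair, all $0<\epsilon\le1/200$ and all $0<\delta\le e^{-8}$,
\begin{align}
N_\infty(\epsilon,\delta)\ge\Big(\sqrt{L/\ts}-4\Big)^2(\epsilon+250\epsilon^3)^{-2}.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:paulilower}. The two theorems match to leading order.

\begin{remark}\label{rem:exact}
For every Pauli list containing an anticommuting pair,
\begin{align}
\lim_{\epsilon,\delta\to0}\frac{\epsilon^2N_\infty(\epsilon,\delta)}{\log(1/\delta)}=\frac1{\ts}=3.3934\ldots,
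\end{align}
regardless of the relative speed at which $\epsilon$ and $\delta$ tend to zero.
\end{remark}

\subsection{Lower bound on repeated and adaptive protocols}

We call a list of observables \emph{circular} if there are a unit vector $\psi\in\C^D$ and a nonempty index set $A$ such that the vectors $v_a:=\hat O_a\psi$, $a\in A$, are unit vectors orthogonal to $\psi$ and
\begin{align}
\sum_{a\in A}v_a\otimes v_a=0. \label{eq:circular}
\end{align}
A Pauli list with an anticommuting pair $\hat P,\hat P'$ is circular. Indeed, choose $\psi$ with $\hat P\hat P'\psi=i\psi$. Then $\hat P'\psi=i\hat P\psi$, and $\hat P\psi\perp\psi$ because $\hat P$ anticommutes with $\hat P\hat P'$.

\begin{theorem}[Lower bound for $k$-copy protocols]\label{thm:block}
For a circular list, fixed $0<\delta<1$, and any $k=k(\epsilon)$ with $k\epsilon^2\to0$,
\begin{align}
N_k(\epsilon,\delta)\gtrsim4\,[\erfc^{-1}(\delta)]^2\,\epsilon^{-2}.
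\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:block}. Since $[\erfc^{-1}(\delta)]^2/L\to1$ as $\delta\to0$, this bound exceeds that of Theorem~\ref{thm:pauliupper} for every sufficiently small fixed $\delta$. The limits $k\to\infty$ and $\epsilon\to0$ therefore do not commute. The condition on $k$ is of optimal order, because the one-shot protocol itself uses $O(\epsilon^{-2})$ copies.

\subsection{The largest possible separation}

Define the high-confidence constants
\begin{align}
\mathfrak C_\infty:=\limsup_{\delta\to0}\limsup_{\epsilon\to0}\frac{\epsilon^2N_\infty}{L},
\qquad
\mathfrak C_{\rm rep}:=\limsup_{\delta\to0}\lim_{k\to\infty}\limsup_{\epsilon\to0}\frac{\epsilon^2N_k}{L}.
\end{align}
Normalize the list so that $\sup_{\hat\rho}\max_a[\mathbf V_\rho]_{aa}=1$. A single coordinate and the union bound give $2[\erfc^{-1}(\delta)]^2\le\mathfrak Q_\delta\le2\log(d/\delta)$. Theorems~\ref{thm:upper} and \ref{thm:lower} then imply
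\begin{align}
2\le\mathfrak C_\infty\le\mathfrak C_{\rm rep}\le4. \label{eq:range}
\end{align}
Both ends can be approached by one list. For an odd prime $p$ and $a=(a_1,a_2)\in\mathbb F_p^2$, define on $\C^p$
\begin{align}
|v_a\rangle:=\frac1{\sqrt{p-1}}\sum_{j=1}^{p-1}e^{2\pi i(a_1j+a_2j^2)/p}|j\rangle,
\qquad
\hat O_a:=|0\rangle\langle v_a|+|v_a\rangle\langle0| . \label{eq:gauss}
\end{align}

\begin{theorem}[Maximal separation]\label{thm:gap}
The list in Eq.~\eqref{eq:gauss} has $\mathfrak C_{\rm rep}=4$ for every odd prime $p$, whereas $\mathfrak C_\infty\to2$ as $p\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:gap}. For these observables, measurement incompatibility doubles the cost of the best repeated protocol but has almost no effect on a one-shot measurement. The constants are collected below.

\begin{center}
\begin{tabular}{lcc}
\hline\hline
Observables & \quad$\mathfrak C_\infty$\quad & \quad$\mathfrak C_{\rm rep}$\quad\\
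\hline
Commuting Pauli list & $2$ & $2$\\
Any other Pauli list & $1/\ts=3.3934\ldots$ & $4$\\
Eq.~\eqref{eq:gauss} with $p\to\infty$ & $2$ & $4$\\
\hline\hline
\end{tabular}
\end{center}

\section{Discussion}

We have shown that the QFIM determines the small-error sample complexity of expectation value learning within a sharp factor of two. The exact value can be smaller than that of every repeated protocol, and for Pauli lists at high confidence it is set by the torsion function of the square. This is consistent with Ref.~\cite{KLJ}, whose bounds concern a protocol that stays fixed as $\epsilon\to0$.

Our results have three limitations. The threshold on $\epsilon$ in the upper bounds depends on the dimension, and we make no claim about gate complexity. The lower bounds use the fact that the state is completely unknown. Finally, the correction in Theorem~\ref{thm:pauliupper} is negligible only when $\log(1/\delta)\gg\log d$. For the complete Pauli list at fixed $\delta$ and large $n$, Sec.~\ref{sec:main1} places the coefficient of $\epsilon^{-2}\log d$ between $2$ and $4$, and its exact value remains open.

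\appendix

\section{Notations}\label{app:notation}

Inner products are linear in the second argument, and $|z|$ is the Euclidean norm. We put $m:=D^2$, regard purifications as unit vectors of $\C^m=\C^D\otimes\C^D$, and let the observables act on the first factor. We abbreviate plurisubharmonic as psh.

\subsection{Husimi measures}

In any complex dimension $m$, let
\begin{align}
d\gamma:=\pi^{-m}e^{-|z|^2}dz,\qquad d\gamma_*:=(2/\pi)^me^{-2|z|^2}dz .
\end{align}
Each real coordinate has variance $1/2$ under $\gamma$ and $1/4$ under $\gamma_*$. Markov's inequality gives
\begin{align}
\gamma(|z|^2\ge s)\le2^me^{-s/2}. \label{eq:tail}
\end{align}
For an entire function $f$ with $\int|f|^2d\gamma=1$, define the \emph{Husimi measure} $d\mu_f:=|f|^2d\gamma$.

Let $|z\rangle$ denote coherent states and $\hat D(y)$ displacement operators. Every such $f$ equals $e^{|z|^2/2}\langle\chi|{-z}\rangle$ for a unit vector $\chi$ of the bosonic Fock space. The POVM $\pi^{-m}\hat D(y)|\chi\rangle\langle\chi|\hat D(y)^\dagger dy$, applied to a coherent state $|\alpha\rangle$, returns $\alpha+Z$ with $Z\sim\mu_f$. We call it the \emph{$f$-measurement}. The case $f=1$ is heterodyne detection.

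\subsection{Likelihood functions}

A POVM on a finite-dimensional space has a positive density $\hat\Pi_x$ with respect to its trace measure. For a unit vector $\psi$ and $z\perp\psi$, let $\psi_z:=(\psi+z)/\sqrt{1+|z|^2}$. Diagonalizing $\hat\Pi_x$ shows that the likelihood of the outcome $x$ on $N$ copies has the form
\begin{align}
p_x(z)=\langle\psi_z^{\otimes N},\hat\Pi_x\psi_z^{\otimes N}\rangle=(1+|z|^2)^{-N}\sum_i|f_i(z)|^2 \label{eq:likelihood}
\end{align}
with holomorphic polynomials $f_i$. Both $\log\sum_i|f_i|^2$ and $|z|^2-\log(1+|z|^2)$ are psh. Hence, unless $p_x$ vanishes identically,
\begin{align}
\log p_x(z)+N|z-c|^2\quad\text{is psh for every }c. \label{eq:psh}
\end{align}

\section{Proof tools}\label{app:tools}

We use the following published results.

\emph{Random purification} \cite{TWZ,PSTW}. For every $j$ there is a channel that maps $\hat\rho^{\otimes j}$ to $\E\,|\psi\rangle\langle\psi|^{\otimes j}$ for all $\hat\rho$. Here $\psi\in\C^m$ is a purification of $\hat\rho$ with a Haar-random unitary applied to its second factor. In particular, the global phase of $\psi$ is uniform.

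\emph{Anderson's inequality} \cite{Anderson}. If $G$ is a centered Gaussian vector and $K$ is a symmetric convex set, then $\Pr[G+c\in K]\le\Pr[G\in K]$ for every $c$. Integrating over level sets gives the same statement for even log-concave functions.

\emph{Pr\'ekopa's theorem} \cite{Prekopa}. Marginals of log-concave functions are log-concave.

\emph{H\"ormander's estimate} \cite{Hormander}. Let $\varphi$ be continuous on $\C^m$, with $\varphi-s|z|^2$ psh for some $s>0$. For every $\bar\partial$-closed $(0,1)$-form $\omega$ with $\int|\omega|^2e^{-\varphi}dz<\infty$, there is a function $g$ with $\bar\partial g=\omega$ and
\begin{align}
\int|g|^2e^{-\varphi}dz\le\frac2s\int|\omega|^2e^{-\varphi}dz .
\end{align}

\section{Proof of the upper bound for general norms}\label{app:upper}

We prove Theorem~\ref{thm:upper} with the estimator of Refs.~\cite{GPS,PSTW}. Randomly purify $k$ copies. Measure the POVM $\binom{k+m-1}{k}|u\rangle\langle u|^{\otimes k}du$, where $du$ is the uniform distribution on unit vectors. For an observable $\hat O$ on $\C^m$, output
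\begin{align}
Y_O:=\big[(k+m)\langle u,\hat Ou\rangle-\Tr\hat O\big]/k .
\end{align}
Write $\langle\cdot\rangle$ for expectation values in the purification. The Haar moments of order $k+1$ and $k+2$ give
\begin{align}
(k+m)\,\E\langle u,\hat Ou\rangle&=k\langle\hat O\rangle+\Tr\hat O,\\
(k+m)(k+m+1)\,\E\langle u,\hat Ou\rangle^2&=(k\langle\hat O\rangle+\Tr\hat O)^2+2k\langle\hat O^2\rangle-k\langle\hat O\rangle^2+\Tr\hat O^2 .
\end{align}
Thus $Y_O$ is unbiased and $k\operatorname{Var}Y_O=2(\langle\hat O^2\rangle-\langle\hat O\rangle^2)+O(1/k)$. It follows that the bounded vector $(Y_{O_a})_a$ has mean $\bm\theta$ and covariance $\bm\Sigma_k(\hat\rho)/k$, where $\bm\Sigma_k$ is continuous and tends to $2\mathbf V_\rho$ uniformly in $\hat\rho$.

Fix $\tau>\sqrt{2\mathfrak Q_\delta}$. Consider the covariance matrices whose centered Gaussian gives $\{\|y\|<\tau\}$ a probability greater than $1-\delta$. They form a relatively open subset of the positive semidefinite cone. It contains the compact set of all $2\mathbf V_\rho$, and hence all $\bm\Sigma_k(\hat\rho)$ once $k$ is large.

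Fix such a $k$, take $N=\lceil\tau^2\epsilon^{-2}\rceil$, and average the outputs of $\lfloor N/k\rfloor$ blocks. Along any sequence with $\epsilon\to0$ and states converging to some $\hat\rho$, Lindeberg's theorem shows that $\sqrt N(\tilde{\bm\theta}-\bm\theta)$ tends to a Gaussian with covariance $\bm\Sigma_k(\hat\rho)$. The success probability therefore eventually exceeds $1-\delta$. By compactness of the state space, Eq.~\eqref{eq:criterion} holds for all small $\epsilon$. \qed

\section{Proof of the lower bound for general norms}\label{app:lower}

\subsection{Proof sketch}

We choose a prior for which every posterior is, after rescaling, a mixture of Husimi measures. It then suffices to bound the mass that a Husimi measure can give to a convex set.

\subsection{Quantum Anderson inequality}

\begin{lemma}\label{lem:anderson}
For every Husimi measure $\mu_f$ and every closed convex set $K\subset\C^m$,
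\begin{align}
\mu_f(K)\le\sup_{w\in\C^m}\gamma_*(K+w).
\end{align}
\end{lemma}

In operator language, this bounds the norm of a Toeplitz operator by the heat transform of its symbol at the critical time of Berger and Coburn. No such bound holds for general symbols \cite{Virtanen}. Our proof adapts the doubling method for Gaussian extremizers \cite{Lieb}, in the form used for log-concave functions by Nakamura and Tsuji \cite{NT}.

\begin{proof}
For a bounded function $g\ge0$, put
\begin{align}
\lambda(g):=\sup_f\int g\,d\mu_f,\qquad\beta(g):=\sup_w\int g(z+w)\,d\gamma_*(z).
\end{align}
Fix $0<a<b$. Let $\mathcal C$ be the class of positive functions $g$ such that $ge^{a|z|^2}$ is log-concave and $ge^{b|z|^2}$ is log-convex. We first show that $\lambda\le\beta$ on $\mathcal C$.

\emph{Step 1: an even maximizer exists.} An even $g\in\mathcal C$ with $g(0)=1$ satisfies $e^{-b|z|^2}\le g\le e^{-a|z|^2}$. By the Arzel\`a--Ascoli theorem for the convex functions $-\log g$, these $g$ form a compact set in the uniform norm. Both $\lambda$ and $\beta$ are continuous in this norm. Hence $\lambda/\beta$ attains a maximum $C$ on the even members of $\mathcal C$. For such members, $\beta(g)=\int g\,d\gamma_*$ by Anderson's inequality.

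\emph{Step 2: doubling.} For any $g\in\mathcal C$, define
\begin{align}
G_x(y):=g\Big(\frac{x+y}{\sqrt2}\Big)g\Big(\frac{x-y}{\sqrt2}\Big),\qquad\tilde g(x):=\int G_x\,d\gamma_* .
\end{align}
Each $G_x$ is an even member of $\mathcal C$. Also $\tilde g\in\mathcal C$, by Pr\'ekopa's theorem and because integrals of log-convex functions are log-convex. Rotation invariance of $\gamma_*\otimes\gamma_*$ gives
\begin{align}
\int\tilde g(x+\sqrt2w)\,d\gamma_*(x)=\Big[\int g(z+w)\,d\gamma_*(z)\Big]^2 .
\end{align}
The function $F(x,y):=f(\frac{x+y}{\sqrt2})f(\frac{x-y}{\sqrt2})$ is entire and has unit norm in $L^2(\gamma\otimes\gamma)$. Applying the definition of $C$ in the variable $y$, and then that of $\lambda$ in the variable $x$, we obtain
\begin{align}
\Big(\int g\,d\mu_f\Big)^2=\iint G_x(y)|F|^2d\gamma\,d\gamma\le C\iint\tilde g(x)|F|^2d\gamma\,d\gamma\le C\lambda(\tilde g).
\end{align}
In summary,
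\begin{align}
\lambda(g)^2\le C\lambda(\tilde g),\qquad\beta(\tilde g)=\beta(g)^2 . \label{eq:doubling}
\end{align}

\emph{Step 3: $C\le1$.} By Eq.~\eqref{eq:doubling}, if $g$ is an even maximizer, then so is $\tilde g$. If $Z,Z'$ are independent with law proportional to $g\gamma_*$, then $(Z+Z')/\sqrt2$ has law proportional to $\tilde g\gamma_*$. Iterate, normalize at the origin, and take a uniform limit point $g_\infty$. It is again a maximizer, and by the central limit theorem it is a centered Gaussian function. Hence $g_\infty(z)=\int e^{i\re\langle\xi,z\rangle}d\nu(\xi)$ for a probability measure $\nu$.

The characteristic function of $\mu_f$ is the antinormally ordered characteristic function of a quantum state. It equals $e^{-|\xi|^2/8}$ times the expectation value of a unitary displacement operator. Therefore
\begin{align}
\Big|\int e^{i\re\langle\xi,z\rangle}d\mu_f\Big|\le e^{-|\xi|^2/8}=\int e^{i\re\langle\xi,z\rangle}d\gamma_* .
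\end{align}
Integrating over $\nu$ gives $\lambda(g_\infty)\le\beta(g_\infty)$, so $C\le1$.

\emph{Step 4: removing evenness.} The function $w\mapsto|f(w)|^2e^{-|w|^2+|w-z|^2}$ is the squared modulus of an entire function. Its sub-mean-value inequality at $z$, with the weight $e^{-3|w-z|^2}$, reads
\begin{align}
|f(z)|^2e^{-|z|^2}\le(3/\pi)^m\int|f(w)|^2e^{-|w|^2-2|w-z|^2}dw .
\end{align}
This implies $\lambda\le(3/2)^m\beta$. Iterating Eq.~\eqref{eq:doubling} $j$ times now gives $\lambda(g)^{2^j}\le(3/2)^m\beta(g)^{2^j}$ for every $g\in\mathcal C$. Letting $j\to\infty$ yields $\lambda(g)\le\beta(g)$.

\emph{Step 5: indicator functions.} It suffices to treat nonempty compact $K$. Let $g_j:=\exp[-|z|^2/j-j\operatorname{dist}(z,K)^2]$. Both $\operatorname{dist}(z,K)^2$ and $|z|^2-\operatorname{dist}(z,K)^2$ are convex, so $g_j\in\mathcal C$ with $a=1/j$ and $b=j+1/j$. Since $g_j\to1_K$ boundedly and in $L^1(dz)$, the inequality $\int g_j\,d\mu_f\le\beta(g_j)$ passes to the limit.
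\end{proof}

\subsection{Reduction to Husimi measures}\label{app:reduction}

Let $\tau>0$, and suppose that Eq.~\eqref{eq:criterion} is achieved with $N=\lfloor\tau^2\epsilon^{-2}\rfloor$ copies along a sequence $\epsilon\to0$. Fix $s>1$ and a state $\hat\rho$ with purification $\psi$. Run the protocol on the reduced state of $\psi_{z/\sqrt N}$, where $z\perp\psi$ has the prior density
\begin{align}
\pi_N(z)\propto(1+|z|^2/N)^Ne^{-s^2|z|^2}.
\end{align}
These priors are tight, because $1\le(1+|z|^2/N)^N\le e^{|z|^2}$. By Eq.~\eqref{eq:likelihood}, every posterior density is proportional to $\sum_i|f_i(z/\sqrt N)|^2e^{-s^2|z|^2}$. The posterior law of $sz$ is thus a mixture of Husimi measures on $\psi^\perp$.

Define the real-linear map $(Bz)_a:=2\re\langle(\hat O_a-\theta_a(\hat\rho))\psi,z\rangle$. The true parameter is $\bm\theta(\hat\rho)+Bz/\sqrt N+O(|z|^2/N)$. Under $\gamma_*$, the vector $Bz$ has the law of $\bm G_\rho$.

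Fix $R$, and put $c:=\sqrt N(\tilde{\bm\theta}-\bm\theta(\hat\rho))$. For large $N$, success together with $|z|\le R$ implies $\|Bz-c\|\le s\tau$. Then $sz$ lies in the closed convex set $\{y:\|By-sc\|\le s^2\tau\}$. Lemma~\ref{lem:anderson} and Anderson's inequality bound the posterior probability of this event by $\Pr[\|\bm G_\rho\|\le s^2\tau]$. Consequently,
\begin{align}
1-\delta\le\Pr[\|\bm G_\rho\|\le s^2\tau]+\sup_N\pi_N(|z|>R).
\end{align}
Letting $R\to\infty$ and $s\downarrow1$ gives $q_\delta(\hat\rho)\le\tau$. This proves Theorem~\ref{thm:lower}. \qed

\subsection{Sharpness of the constants}\label{app:sharp}

For commuting observables, a joint measurement on one copy is unbiased and has covariance $\mathbf V_\rho$. The argument of Appendix~\ref{app:upper} then gives $N_1\lesssim\mathfrak Q_\delta\epsilon^{-2}$.

For $\hat X,\hat Y$ in the $\ell_2$-norm, $\mathbf V_\rho=\mathbf I-\bm\theta\bm\theta^{\rm T}$, so $\mathfrak Q_\delta=2L$. Repeat Appendix~\ref{app:reduction} with $\psi=|0\rangle$ and $z\in\C|1\rangle$. The convex set is now a disc of radius $s^2\tau/2$. In one dimension, a disc of radius $r$ has Husimi measure at most $1-e^{-r^2}$ \cite{Daubechies}. Using this in place of Lemma~\ref{lem:anderson} gives $\tau^2\ge4L=2\mathfrak Q_\delta$.

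\section{Proof of the one-shot upper bound for Pauli lists}\label{app:pauliupper}

\subsection{Proof sketch}

For a unit vector $\phi\in\C^m$, write $x_a(z):=\re\langle\hat O_a\phi,z\rangle$. A \emph{barrier} at $\phi$ with height $E>0$ and radius $R$ is a continuous function $w:\C^m\to[0,E]$ with the following properties.
\begin{enumerate}
\item[(B1)] $w(0)=E$.
\item[(B2)] $w(z)+|z|^2$ is psh.
\item[(B3)] $w(z)=0$ whenever $\max_a|x_a(z)|\ge1$ or $|z|\ge R$.
\end{enumerate}

\begin{proposition}\label{prop:barrier}
Suppose that all $\hat O_a$ have operator norm at most one, and that every unit vector admits a barrier with the same height $E$ and radius $R$. Then, uniformly in $0<\delta\le1/e$,
\begin{align}
N_\infty\lesssim4r_\delta^2\epsilon^{-2},\qquad r_\delta:=\sqrt{L/E}+\sqrt{\log[8(d+1)L]}+1 .
\end{align}
\end{proposition}

We prove this in the next two subsections. We then construct barriers of height $4\ts$ for Pauli lists, which gives Theorem~\ref{thm:pauliupper}.

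\subsection{From a barrier to a Husimi measure}

Enlarge $R$ so that $R^2\ge2m+2$. Define the $1$-Lipschitz norm
\begin{align}
|z|_\phi:=\max\big\{\max_a|x_a(z)|,\ |z|/R\big\}.
\end{align}

\begin{lemma}\label{lem:seed}
For every unit vector $\phi$ there is a Husimi measure with $\mu_f(|z|_\phi\ge r_\delta)\le e\delta/4$.
\end{lemma}

\begin{proof}
Put $T:=\sqrt{L/E}$ and $r:=\sqrt{\log[8(d+1)L]}\ge1$, so that $r_\delta=T+r+1$. Under $\gamma$, each $x_a$ is Gaussian with variance at most $1/2$. Together with Eq.~\eqref{eq:tail}, this gives
\begin{align}
\gamma(|z|_\phi\ge r)\le(d+1)e^{-r^2}=\frac1{8L}. \label{eq:bulk}
\end{align}

We first flatten the top of the barrier by setting
\begin{align}
W(z):=\max_{|y|_\phi\le r+1}T^2\,w\big((z-y)/T\big).
\end{align}
This function is continuous and takes values in $[0,L]$. It equals $L$ for $|z|_\phi\le r+1$ and vanishes for $|z|_\phi\ge r_\delta$. Since $|z|^2-|z-y|^2$ is affine, each function in the maximum becomes psh after adding $|z|^2$. Hence $W+|z|^2$ is psh. The weight
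\begin{align}
\varphi:=|z|^2+(1-1/L)(W-L)
\end{align}
therefore satisfies $\varphi\le|z|^2$, and $\varphi-|z|^2/L$ is psh.

Let $\chi:=\min\{1,(r+1-|z|_\phi)_+\}$. Then $|\bar\partial\chi|^2=|\nabla\chi|^2/4\le1/4$. Moreover, $\bar\partial\chi$ is supported on $r\le|z|_\phi\le r+1$, where $\varphi=|z|^2$. H\"ormander's estimate and Eq.~\eqref{eq:bulk} provide $g$ with $\bar\partial g=\bar\partial\chi$ and
\begin{align}
\pi^{-m}\int|g|^2e^{-\varphi}dz\le2L\cdot\frac14\cdot\frac1{8L}=\frac1{16}.
\end{align}
The function $f_0:=\chi-g$ is entire. Its norm in $L^2(\gamma)$ is finite and at least $\sqrt{7/8}-1/4>1/2$. On $|z|_\phi\ge r_\delta$ we have $f_0=-g$ and $e^{-|z|^2}=e^{1-L}e^{-\varphi}$. The integral of $|f_0|^2d\gamma$ over that region is thus at most $e\delta/16$. Normalizing $f_0$ proves the lemma.
\end{proof}

\subsection{The one-shot protocol}

Fix $0<\eta<1/4$, put $\kappa:=\eta/(6R)$, and choose a finite $\kappa$-net of the unit sphere of $\C^m$. Let
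\begin{align}
N:=\Big\lceil\frac{4(1+\eta)^2r_\delta^2}{(1-2\eta)\epsilon^2}\Big\rceil,\qquad N':=(1-2\eta)N .
\end{align}
The protocol has three steps.

\emph{Step 1: preparing a coherent state.} Draw $j$ from the Poisson distribution with mean $(1-\eta)N$, and abort if $j>N$. By the Chernoff bound, this happens with probability at most $e^{-\eta^2N/2}$. Otherwise, randomly purify $j$ copies and regard the result as a $j$-particle state of $m$ bosonic modes. A phase-averaged coherent state is a Poisson mixture of tensor powers, and the phase of $\psi$ is uniform. Without aborts, the output would therefore be exactly the coherent state $|\sqrt{(1-\eta)N}\,\psi\rangle$, averaged over $\psi$. It suffices to analyze this state for each fixed purification $\psi$ and to add the abort probability.

\emph{Step 2: a rough estimate.} Use beam splitters to obtain $|\sqrt{\eta N}\,\psi\rangle\otimes|\sqrt{N'}\,\psi\rangle$. Heterodyne the first factor, divide the outcome by $\sqrt{\eta N}$, and let $\phi$ be a nearest point of the net. By Eq.~\eqref{eq:tail}, $|\phi-\psi|\le3\kappa$ except with probability $2^me^{-\eta\kappa^2N/2}$.

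\emph{Step 3: the final measurement.} Apply to the second factor the $f$-measurement that Lemma~\ref{lem:seed} provides at $\phi$. Divide the outcome by $\sqrt{N'}$ to obtain $y=\psi+\xi$, and output $\tilde\theta_a:=\langle y,\hat O_ay\rangle$.

Except with probability $e\delta/4$, we have $|\xi|_\phi\le r_\delta/\sqrt{N'}\le\epsilon/(2+2\eta)$. If no exception occurs and $R^2\epsilon\le2\eta$, then for every $a$,
\begin{align}
|\tilde\theta_a-\theta_a|\le2|x_a(\xi)|+2|\phi-\psi||\xi|+|\xi|^2\le|\xi|_\phi\Big(2+6\kappa R+\frac{R^2\epsilon}2\Big)\le\epsilon .
\end{align}
The total failure probability is at most
\begin{align}
e\delta/4+e^{-\eta^2N/2}+2^me^{-\eta\kappa^2N/2}.
\end{align}
Since $N\ge4L/(E\epsilon^2)$ and $L\ge1$, this is at most $\delta$ for all $\epsilon$ below a threshold independent of $\delta$. As $\eta$ was arbitrary, Proposition~\ref{prop:barrier} follows. \qed

\subsection{An inequality for the torsion function}

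Separation of variables gives, on $S$,
\begin{align}
t(x+iy)=\frac{1-x^2}2-\frac{16}{\pi^3}\sum_{j=1,3,5,\dots}\frac{(-1)^{(j-1)/2}}{j^3}\frac{\cosh(j\pi y/2)}{\cosh(j\pi/2)}\cos\frac{j\pi x}2 . \label{eq:series}
\end{align}
The series and its first derivatives converge uniformly, so $t$ is $C^1$ on the closed square. It is nonnegative and has the symmetries of the square. The harmonic function $\partial_xt$ is nonpositive on the boundary of the right half of $S$, and hence inside it. The same holds in the $y$ direction, so $0\le t\le t(0)=\ts$.

Let $U(\zeta):=|\zeta|^2+4t(\zeta)$. This function is harmonic in $S$, where $1\le U\le2$ by the maximum principle. It is subharmonic on $\C$, because it dominates $|\zeta|^2$ and equals it outside $S$. Since $U(i\zeta)=U(\zeta)$, we can write
\begin{align}
U(\zeta)=h(\zeta^4),\qquad\Omega:=\{\zeta^4:\zeta\in S\}.
\end{align}
The function $h$ is continuous and subharmonic on $\C$. It is harmonic in $\Omega$, the singularity at the origin being removable. Outside $\Omega$ we have $h(u)=|u|^{1/2}$.

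\begin{lemma}\label{lem:lipschitz}
For every $u\notin\Omega$ and every $q\in\C$, we have $h(q)^2\le|u|+|q-u|$.
\end{lemma}

\begin{proof}
We first show that the gradient of $U$, taken from inside $S$, satisfies $|\nabla U(\zeta)|\le|\zeta|^3$ on $\partial S$. By symmetry, let $\zeta=1+iy$, and put $\sigma(y):=-\partial_xt(1+iy)$. Equation~\eqref{eq:series} gives
\begin{align}
\sigma(y)=1-\frac8{\pi^2}\sum_{j=1,3,5,\dots}\frac{\cosh(j\pi y/2)}{j^2\cosh(j\pi/2)}\le1-\frac8{\pi^2\cosh(\pi/2)}<0.68 .
\end{align}
The function $(1-x^2)(1-y^2)/4$ vanishes on $\partial S$, and its Laplacian is at least $-1$. It therefore lies below $t$, which gives $\sigma(y)\ge(1-y^2)/2$.

Now $\partial_yU=2y$ and $\partial_xU=2-4\sigma(y)\in[-0.72,\,2y^2]$. The desired inequality is
\begin{align}
(\partial_xU)^2\le(1+y^2)^3-4y^2=1-y^2+3y^4+y^6 .
\end{align}
The right side is at least $11/12>0.72^2$. It also exceeds $4y^4$ by $(1-y^2)(1-y^4)\ge0$. This proves the boundary estimate.

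It follows that $|\nabla h(\zeta^4)|=|\nabla U(\zeta)|/(4|\zeta|^3)\le1/4$ on $\partial\Omega$. The derivative $\partial h/\partial u$ is holomorphic in $\Omega$ and continuous up to the boundary. By the maximum modulus principle, $|\nabla h|\le1/4$ throughout $\Omega$. Since $1\le h\le2$ there, $|\nabla(h^2)|\le1$ in $\Omega$.

If $q\notin\Omega$, the lemma is the triangle inequality. Otherwise, let $u'$ be the first point outside $\Omega$ on the segment from $q$ to $u$. Then
\begin{align}
h(q)^2\le|u'|+|q-u'|\le|u|+|u-u'|+|u'-q|=|u|+|q-u| ,
\end{align}
as claimed.
\end{proof}

\subsection{A quartic polynomial for Pauli lists}

\begin{lemma}\label{lem:quartic}
For every Pauli list and every unit vector $\phi\in\C^m$, there is a homogeneous holomorphic polynomial $Q$ of degree four such that, for all $a$ and $z$,
\begin{align}
|\zeta_a|^4+|Q(z)-\zeta_a^4|\le|z|^4,\qquad\zeta_a:=\langle\hat O_a\phi,z\rangle .
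\end{align}
\end{lemma}

\begin{proof}
Let $v_a:=\hat O_a\phi$, which is a unit vector. Two Pauli operators commute or anticommute, so $\langle v_a,v_b\rangle$ is real or purely imaginary. Hence
\begin{align}
\langle v_a\otimes v_a,\,v_b\otimes v_b\rangle=\langle v_a,v_b\rangle^2\in\mathbb R .
\end{align}
The inner product is therefore real on the real span of the vectors $v_a\otimes v_a$. Take an orthonormal basis $e_1,e_2,\dots$ of this real space. It is also orthonormal in $\C^m\otimes\C^m$. Define
\begin{align}
Q(z):=\sum_j\langle e_j,z\otimes z\rangle^2 .
\end{align}
A real orthogonal change of basis leaves $Q$ unchanged. For a given $a$, we may thus assume $e_1=v_a\otimes v_a$, so that the first term is $\zeta_a^4$. By Bessel's inequality, the moduli of all terms sum to at most $|z\otimes z|^2=|z|^4$.
\end{proof}

We claim that
\begin{align}
w(z):=\max\{h(Q(z))-|z|^2,\ 0\}
\end{align}
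is a barrier at $\phi$ with height $4\ts$ and radius $\sqrt2$.

Property (B1) holds because $h(0)=4\ts$. Property (B2) holds because $w+|z|^2$ is the maximum of the psh functions $h\circ Q$ and $|z|^2$.

Write $Q(z)=\zeta^4$. Lemma~\ref{lem:quartic} implies $|\zeta|\le|z|$, so $w(z)\le U(\zeta)-|\zeta|^2\le4\ts$. Also $h(Q(z))\le\max\{2,|\zeta|^2\}$, so $w(z)=0$ when $|z|^2\ge2$. Finally, if $|x_a(z)|\ge1$, then $\zeta_a\notin S$ and hence $\zeta_a^4\notin\Omega$. Lemmas~\ref{lem:lipschitz} and \ref{lem:quartic} give
\begin{align}
h(Q(z))^2\le|\zeta_a|^4+|Q(z)-\zeta_a^4|\le|z|^4 ,
\end{align}
so again $w(z)=0$. This verifies (B3). Proposition~\ref{prop:barrier} with $E=4\ts$ now proves Theorem~\ref{thm:pauliupper}. \qed

\section{Proof of the one-shot lower bound for Pauli lists}\label{app:paulilower}

We compare the log-likelihood with the torsion function. The maximum of the torsion function plays a similar role in the exponential decay of the ground-state energy of the magnetic Dirichlet--Pauli operator \cite{HPS}.

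Take $\hat P,\hat P',\psi$ as described below Eq.~\eqref{eq:circular}, and consider the states $\psi_z$ with $z=\zeta\hat P\psi$ and $\zeta\in\C$. Their expectation values satisfy
\begin{align}
\theta_P+i\theta_{P'}=\frac{2\zeta}{1+|\zeta|^2}.
\end{align}
Suppose that Eq.~\eqref{eq:criterion} is achieved with $N\ge\epsilon^{-2}$ copies. Put
\begin{align}
a:=\epsilon/2+125\epsilon^3\le0.504\,\epsilon,\qquad r:=N^{-1/2}\le\epsilon,\qquad b:=2a\sqrt N .
\end{align}
Fix an outcome with likelihood $p(\zeta)\not\equiv0$, and let $c:=(\tilde\theta_P+i\tilde\theta_{P'})/2$. For $|\zeta|\le5\epsilon$, success implies that $\zeta$ lies in the closed square $K:=c+a\bar S$.

By Eq.~\eqref{eq:psh}, the function
\begin{align}
\log p(\zeta)-4N(a+r)^2\,t\Big(\frac{\zeta-c}{a+r}\Big)
\end{align}
is subharmonic in the larger square $c+(a+r)S$. The maximum principle gives a boundary point $\zeta_0$ of that square such that $p\le e^{\ts(b+2)^2}p(\zeta_0)$ on $K$.

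The open disc $B$ with center $\zeta_0$ and radius $r$ is disjoint from $K$. Since $p\,e^{N|\zeta-\zeta_0|^2}$ is subharmonic, $p(\zeta_0)\le(eN/\pi)\int_Bp$. The area of $K$ is $b^2/N$, so
\begin{align}
\int_Kp\le\frac e\pi\,b^2e^{\ts(b+2)^2}\int_Bp .
\end{align}
If $K$ meets the disc $|\zeta|\le\epsilon$, every point of $B$ has modulus at most $\epsilon+2\sqrt2a+(\sqrt2+1)r<5\epsilon$. The estimate then fails everywhere on $B$. Thus, for every outcome,
\begin{align}
\int_{|\zeta|\le\epsilon}1_{\rm success}\,p\le\frac e\pi\,b^2e^{\ts(b+2)^2}\int_{|\zeta|\le5\epsilon}1_{\rm failure}\,p .
\end{align}
Integrating over outcomes gives $1-\delta\le(25e/\pi)\,b^2e^{\ts(b+2)^2}\delta$. Using $\delta\le e^{-8}$, $22\le e^{12\ts}$ and $b^2\le e^b\le e^{4\ts b}$, we obtain
\begin{align}
1/\delta\le22\,b^2e^{\ts(b+2)^2}\le e^{\ts(b+4)^2}.
\end{align}
Hence $b\ge\sqrt{L/\ts}-4>1.2$, and the first of these inequalities is the stated bound. The choice $N=\lceil\epsilon^{-2}\rceil$ has $b<1.2$. That number of copies, and any smaller number, is therefore insufficient, so the assumption $N\ge\epsilon^{-2}$ was harmless. This proves Theorem~\ref{thm:paulilower}. \qed

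\section{Proof of the lower bound for $k$-copy protocols}\label{app:block}

\subsection{Proof sketch}

We show that the log-likelihood of a $k$-copy protocol is asymptotically quadratic. A Fisher information trade-off of the type found by Gill and Massar \cite{GM} then gives a direction $v_a$ in which the likelihood is broad.

Let $\mathcal V$ be the complex span of the vectors $v_a$, $a\in A$. Fix $0<\eta<1$, and consider the full-rank states
\begin{align}
\hat\rho_z:=(1-\eta)|\psi_z\rangle\langle\psi_z|+\eta\hat I/D,\qquad z\in\mathcal V .
\end{align}
Let $\tau>0$, and suppose that $k$-copy protocols achieve Eq.~\eqref{eq:criterion} with $N=\lfloor\tau^2\epsilon^{-2}\rfloor$ copies along a sequence $\epsilon\to0$. Then $k/N\to0$. Let $\Lambda(u)$ be the likelihood ratio of the full record under $\hat\rho_{u/\sqrt N}$ relative to $\hat\rho_0$. Expectations below are taken under $\hat\rho_0$. The constants in $O(\cdot)$ are independent of the protocol and uniform for bounded $u$.

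\subsection{Quadratic expansion of the log-likelihood}

Write $\hat\rho_0^{-1/2}\hat\rho_{u/\sqrt N}\,\hat\rho_0^{-1/2}=\hat I+\hat\Delta$, and let $\hat\Delta'$ be the part of $\hat\Delta$ that is real-linear in $u$. Both have mean zero in $\hat\rho_0$. Moreover, $\hat\Delta=O(N^{-1/2})$ and $\hat\Delta-\hat\Delta'=O(N^{-1})$.

Condition on the past, and consider a block of size $j$ with POVM density $\hat\Pi_x$. Let $\hat\sigma_x$ be the state proportional to $(\hat\rho_0^{1/2})^{\otimes j}\hat\Pi_x(\hat\rho_0^{1/2})^{\otimes j}$. The likelihood ratio of the block is $1+X$, and its linear part is $Y$, where
\begin{align}
X=\Tr\hat\sigma_x\big[(\hat I+\hat\Delta)^{\otimes j}-\hat I\big],\qquad Y=\Tr\hat\sigma_x\sum_{l=1}^j\hat\Delta'_l
\end{align}
and the subscript $l$ indicates the tensor factor.

Since $\E\hat\sigma_x=\hat\rho_0^{\otimes j}$, both $X$ and $Y$ have mean zero. For Hermitian $\hat H$ and $s=2,4$, Jensen's inequality gives $\E(\Tr\hat\sigma_x\hat H)^s\le\Tr\hat\rho_0^{\otimes j}\hat H^s$. With $\nu:=\Tr\hat\rho_0\hat\Delta^2=O(1/N)$, this yields
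\begin{align}
\E X^2&\le(1+\nu)^j-1=O(j/N),\qquad\E Y^2=O(j/N),\qquad\E Y^4=O(j^2/N^2),\\
\E(X-Y)^2&\le2\big[(1+\nu)^j-1-j\nu\big]+2j\Tr\hat\rho_0(\hat\Delta-\hat\Delta')^2=O(j^2/N^2).
\end{align}
Index the blocks by $i$, and define the random linear and quadratic forms
\begin{align}
\mathsf S[u]:=\sum_iY_i,\qquad\mathsf F[u]:=\sum_i\E[Y_i^2\mid\text{past}].
\end{align}
The block sizes satisfy $\sum_ij_i\le N$ and $\sum_ij_i^2/N^2\le k/N\to0$. By orthogonality of martingale differences, $\sum_i(X_i-Y_i)$ and $\sum_iY_i^2-\mathsf F[u]$ tend to zero in $L^2$. Also $\sum_i(X_i-Y_i)^2$ and $\sum_iY_i^4$ tend to zero in $L^1$. Hence $\max_i|X_i|$ and, by the Cauchy--Schwarz inequality, $\sum_iX_i^2-\mathsf F[u]$ tend to zero in probability. Expanding $\sum_i\log(1+X_i)$, we conclude that for each $u$,
\begin{align}
\Lambda(u)/\tilde\Lambda(u)\to1\text{ in probability},\qquad\tilde\Lambda(u):=e^{\mathsf S[u]-\mathsf F[u]/2}.
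\end{align}
The second-moment bounds also give $\E\Lambda(u)^2=O(1)$ and $\E|\mathsf S|^2=O(1)$. On the event $\mathcal G:=\{|\mathsf S|\le T\}$, the variable $\tilde\Lambda(u)$ is bounded. Uniform integrability and the Cauchy--Schwarz inequality therefore give, for fixed $T$,
\begin{align}
\E\big[1_{\mathcal G}|\Lambda(u)-\tilde\Lambda(u)|\big]\to0,\qquad\E\big[1_{\mathcal G^{\mathsf c}}\Lambda(u)\big]=O(1/T). \label{eq:L1}
\end{align}

\subsection{Fisher information trade-off}

The depolarizing noise can be absorbed into the POVM. By Eq.~\eqref{eq:psh}, the smooth function $g(z):=\log\Tr[\hat\Pi_x\hat\rho_z^{\otimes j}]+j|z|^2$ is then psh. Its second derivative along a vector $v$ is
\begin{align}
\partial_v^2g=2\sum_{\alpha,\beta}g_{\alpha\bar\beta}v_\alpha\bar v_\beta+2\re\sum_{\alpha,\beta}g_{\alpha\beta}v_\alpha v_\beta .
\end{align}
The first term is nonnegative. By Eq.~\eqref{eq:circular}, the second term sums to zero over $v=v_a$, $a\in A$. Thus
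\begin{align}
-\sum_{a\in A}\partial_{v_a}^2\log\Tr[\hat\Pi_x\hat\rho_z^{\otimes j}]\le2j|A| .
\end{align}
At $z=0$, the conditional expectation of the left side is the sum of the Fisher informations of the block in the directions $v_a$. Summing over blocks and dividing by $N$ gives $\sum_{a\in A}\mathsf F[v_a]\le2|A|$. For every record, we can therefore choose $a\in A$ with $\mathsf F[v_a]\le2$.

\subsection{Comparison of success and failure}

Fix $R>0$ and $b'>b>\tau/(2-2\eta)$. We have
\begin{align}
\theta_a(\hat\rho_{u/\sqrt N})=\theta_a(\hat\rho_0)+2(1-\eta)\re\langle v_a,u\rangle/\sqrt N+O(1/N).
\end{align}
For $|u|\le R+2b'$ and large $N$, success thus implies $|s|\le b$. Here $s:=\re\langle v_a,u\rangle-c$, and $c$ depends only on the record.

On each real line parallel to $v_a$, the function $\tilde\Lambda e^{s^2}$ is log-convex, and hence convex, in $s$. Its even part is therefore nondecreasing in $|s|$, which gives
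\begin{align}
\int_{|s|\le b}\tilde\Lambda\,ds\le\Gamma\int_{b<|s|\le b'}\tilde\Lambda\,ds,\qquad\Gamma:=\frac{\erf b}{\erf b'-\erf b}.
\end{align}
Integrating over the lines that meet $\{|u|\le R,\ |s|\le b\}$, we obtain
\begin{align}
\int_{|u|\le R}1_{\rm success}\,\tilde\Lambda\,du\le\Gamma\int_{|u|\le R+2b'}1_{\rm failure}\,\tilde\Lambda\,du .
\end{align}
Multiply by $1_{\mathcal G}$ and take expectations. Let $N\to\infty$ and then $T\to\infty$, using Eq.~\eqref{eq:L1} and dominated convergence in $u$. The result is
\begin{align}
1-\delta\le\Gamma\,\delta\,(1+2b'/R)^{2\dim_{\C}\mathcal V}.
\end{align}
Letting $R\to\infty$ and then $b'\to\infty$ gives $\delta\ge\erfc b$. Since $\eta$ is arbitrary, $b$ can approach $\tau/2$. Hence $\tau\ge2\erfc^{-1}(\delta)$, which proves Theorem~\ref{thm:block}. \qed

\section{Proof of the maximal separation}\label{app:gap}

\subsection{Repeated protocols}

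The observables in Eq.~\eqref{eq:gauss} have eigenvalues $0,\pm1$, so Eq.~\eqref{eq:range} applies. They satisfy $\hat O_a|0\rangle=v_a$. The coefficient of $|j\rangle\otimes|j'\rangle$ in $\sum_av_a\otimes v_a$ vanishes unless $j+j'\equiv j^2+j'^2\equiv0$ modulo $p$. This would force $j\equiv0$, which is excluded. The list is therefore circular, and Theorem~\ref{thm:block} gives $\mathfrak C_{\rm rep}=4$.

\subsection{One-shot measurements}

Quadratic Gauss sums have modulus $\sqrt p$, and nontrivial linear character sums vanish. For $a\ne a'$, it follows that
\begin{align}
|\langle v_a,v_{a'}\rangle|\le\frac{\sqrt p+1}{p-1}=\frac1{\sqrt p-1}.
\end{align}
Fix $0<\eta<1$ and an integer $s\ge6/\eta^3$. Take $p$ so large that $s/(\sqrt p-1)\le\eta$. By Gershgorin's theorem, the Gram matrix of any $s$ of the vectors $v_a$ has norm at most $1+\eta$.

Let $J$ be a set of at most $s$ indices, and let $c\in\C^J$. The operator norm of $\sum_{a\in J}c_a\hat O_a$ is the larger of $|\sum_ac_av_a|$ and $|\sum_a\bar c_av_a|$, so it is at most $\sqrt{1+\eta}\,|c|$. By duality, for every unit vector $\phi\in\C^m$ and every $z$,
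\begin{align}
\sum_{a\in J}|\zeta_a|^2\le(1+\eta)|z|^2,\qquad\zeta_a:=\langle\hat O_a\phi,z\rangle . \label{eq:bessel}
\end{align}
Set $E:=2(1-\eta)^3/(1+\eta)$ and, with $x_a=\re\zeta_a$,
\begin{align}
w_0(z):=E-\eta|z|^2-\frac{2(1-\eta)}{1+\eta}\sum_a(|x_a|-\eta)_+^2 .
\end{align}
Consider a point with $|z|^2<3/\eta$. By Eq.~\eqref{eq:bessel}, the set $J$ of indices with $|x_a|\ge\eta$ has fewer than $s$ elements. Only these indices contribute to $w_0$ near that point. There, using $2x_a^2=|\zeta_a|^2+\re\zeta_a^2$, we find
\begin{align}
\frac{1+\eta}{1-\eta}\big(w_0+|z|^2-E\big)
={}&\Big[(1+\eta)|z|^2-\sum_{a\in J}|\zeta_a|^2\Big]-\re\sum_{a\in J}\zeta_a^2\nonumber\\
&+2\sum_{a\in J}\big[x_a^2-(|x_a|-\eta)_+^2\big].
\end{align}
The first term is a positive semidefinite Hermitian form, the second is pluriharmonic, and the third is convex. Hence $w_0+|z|^2$ is psh in the ball $|z|^2<3/\eta$.

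Moreover, $w_0\le E=w_0(0)$, and $w_0\le0$ whenever $|z|^2\ge2/\eta$ or some $|x_a|\ge1$. Therefore $\max\{w_0,0\}$ is a barrier at $\phi$ with height $E$ and radius $\sqrt{2/\eta}$. Proposition~\ref{prop:barrier} gives
\begin{align}
\mathfrak C_\infty\le\frac4E=\frac{2(1+\eta)}{(1-\eta)^3}
\end{align}
for all sufficiently large $p$. Together with Eq.~\eqref{eq:range}, this proves Theorem~\ref{thm:gap}. \qed

\end{document}
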